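\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\re}[1]{\operatorname{Re}(#1)}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\Ione}{\mathcal{I}_1}
\newcommand{\Iin}{\mathcal{I}_{\mathrm{in}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title{An Elementary Proof of the Moradian--Kia Theorem on Faster Convergence Through Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $\dot{\vect{x}}(t)=\vect{A}\vect{x}(t-\tau)$ with a real Hurwitz matrix $\vect{A}$ and a constant delay $\tau$, Moradian and Kia proved that some delay improves the rate of convergence if and only if every rightmost eigenvalue of $\vect{A}$ has its argument in $(\frac{3\pi}{4},\frac{5\pi}{4})$. We give a short proof by one-variable calculus, with no use of the Lambert W function. For each eigenvalue, the delay and the rate are elementary functions of the argument of the rightmost characteristic root whenever that root is not real, and the criterion follows from the sign of a derivative. The same argument proves their results on (a) the exact interval of beneficial delays, (b) the location of the best delay, and (c) the optimum for a real spectrum. It also shows that the rate is strictly unimodal on the stable range of delays, and confirms their conjecture that the rate is at most $\ee$ times its delay-free value for complex spectra as well. Consensus over ring networks illustrates the results.
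\end{abstract}

\begin{IEEEkeywords}
Linear time-delayed systems, rate of convergence, rightmost root, unimodality.
\end{IEEEkeywords}

\section{Introduction}
This paper concerns the way in which a constant delay $\tau\geq0$ changes the speed of decay of the solutions of
\begin{subequations}\label{eq:sys}
\begin{align}
\dot{\vect{x}}(t)&=\vect{A}\vect{x}(t-\tau),\\
\vect{x}(t)&=\boldsymbol{\phi}(t),\qquad t\in[-\tau,0].
\end{align}
\end{subequations}
Throughout, $\vect{A}\in\real^{n\times n}$ is Hurwitz and $\boldsymbol{\phi}$ is continuous. The \emph{rate of convergence} is
\begin{equation}\label{eq:rate}
\rho_\tau=-\sup\{\re{s}\mid \det(s\vect{I}-\vect{A}\ee^{-s\tau})=0\},
\end{equation}
the negative of the real part of a rightmost root (RMR) of the characteristic equation (CE). It is the supremum of the numbers $c$ for which all solutions are $O(\ee^{-ct})$~\cite{HVL}. The system is exponentially stable exactly on an interval of delays $[0,\bar{\tau})$~\cite{Bus}, and inside this interval $\rho_\tau$ may exceed $\rho_0$.

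Qiao and Sipahi~\cite{QS}, as summarized in~\cite{MK}, showed that this happens when all eigenvalues of $\vect{A}$ have their arguments in $(\frac{3\pi}{4},\frac{5\pi}{4})$, and that $\rho_\tau\leq\ee\rho_0$ when the spectrum is real. Moradian and Kia~\cite[Theorem~4.1]{MK} found the exact criterion: the sector condition is necessary and sufficient when it is imposed on the rightmost eigenvalues alone. They also determined the set of beneficial delays, located the best delay, and computed it for real spectra~\cite[Theorems~4.2 and~4.3]{MK}. Their method has since been applied to consensus with mixed current and delayed feedback~\cite{MK2}, and their criterion to the nonholonomic integrator~\cite{CB}.

The proof in~\cite{MK} is the only one of the full result that we know of. It starts from the expression of the RMR through the principal branch $W_0$ of the Lambert W function, which depends on the theorem that this branch has the largest real part~\cite{SM}. It then studies $\re{W_0(x)}/\re{x}$ on the left half-plane. A curvature computation shows that the zero level set bounds a convex region, and a second closed curve separates radial growth from radial decay. The Jordan curve theorem is applied to each curve, and their intersections with rays are determined. The branch point of $W_0$ and the case of real spectra need further derivative computations.

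We replace this planar analysis with an explicit description of the graph of the rate against the delay. As in~\cite{QS,MK}, we factor the CE into one scalar equation per eigenvalue. We then take the \emph{argument of the root} as the independent variable. The delay and the rate become elementary functions of this variable, apart from one simpler arc on which the root is real. A direct comparison shows that the root is rightmost, and differentiation shows that the rate has a single peak. Having a single peak is preserved by minima, so it passes to $\rho_\tau$, and the three theorems of~\cite{MK} follow at full strength. The proofs start from~\eqref{eq:rate} and invoke no result on the Lambert W function, on continuity of roots, or on stability regions. They also give the uniqueness of the best delay, and the bound $\rho_\tau\leq\ee\rho_0$ for complex spectra conjectured in~\cite[Remark~4.2]{MK}.

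The curves that we use are classical. They arise from separating real and imaginary parts, as in the work of Hayes~\cite{Hay} and in the description of the branches of W~\cite{Cor}. Up to a change of variables, the function $U$ in~\eqref{eq:URT} is the one from which Nishiguchi~\cite{Nis} derives stability regions for complex coefficients. Polar coordinates of the root also appear in the appendix of~\cite{MK}, where they describe the zero set of a derivative. What we add is the use of this angle to parametrize the graph itself, together with a short verification that the root is rightmost.

\emph{Notation}: Arguments of eigenvalues are taken in $[0,2\pi)$, and $\subset$ allows equality. A prime denotes differentiation with respect to $\theta$. Statement and equation numbers from~\cite{MK} refer to its arXiv version.

\section{A Review of Unimodal Functions}\label{sec:review}
A continuous function $f:[0,b]\to\real$ is \emph{strictly unimodal} with \emph{peak} $p\in[0,b]$ if it is strictly increasing on $[0,p]$ and strictly decreasing on $[p,b]$. The peak is the unique maximizer, and it may be an endpoint. We need one standard fact.

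\begin{lem}[Minimum of unimodal functions]\label{lem:min}
For $i=1,\dots,n$, let $f_i$ be strictly unimodal on $[0,b_i]$ with peak $p_i$. Then $f=\min_i f_i$ is strictly unimodal on $[0,\min_i b_i]$, and its peak lies in $[\min_i p_i,\max_i p_i]$.
\end{lem}
\begin{proof}
Given $x<y<z$, choose $i$ with $f(y)=f_i(y)$. Then
\[
f(y)>\min\{f_i(x),f_i(z)\}\geq\min\{f(x),f(z)\}.
\]
Let $p$ maximize the continuous function $f$. Taking $z=p$ shows that $f$ increases strictly up to $p$, and taking $x=p$ shows that it decreases strictly after $p$. Finally, all the $f_i$, and hence $f$, increase strictly before $\min_i p_i$ and decrease strictly after $\max_i p_i$.
\end{proof}

\section{Preliminaries and Objective}\label{sec:prelim}
Order the eigenvalues of $\vect{A}$ so that $|\re{\alpha_1}|\leq\dots\leq|\re{\alpha_n}|$. The determinant in~\eqref{eq:rate} equals $\prod_i(s-\alpha_i\ee^{-s\tau})$, so
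\begin{equation}\label{eq:modes}
\rho_\tau=\min_i\rho^i_\tau,\quad
\rho^i_\tau=-\sup\{\re{s}\mid s=\alpha_i\ee^{-s\tau}\}.
\end{equation}
In particular, $\rho^i_0=|\re{\alpha_i}|$ and $\rho_0=|\re{\alpha_1}|$. Our objective in this section is to show that each $\rho^i_\tau$ is strictly unimodal on its stable range, and to find its peak. The two lemmas below are proved in the appendix.

Fix an eigenvalue $\alpha$, write $r(\tau)$ for its rate, and put
\[
a=|\alpha|,\quad \varphi=|\arg(\alpha)-\pi|\in[0,\tfrac{\pi}{2}),\quad
\bar{\tau}_\alpha=\frac{\pi/2-\varphi}{a}.
\]
The condition $\arg(\alpha)\in(\frac{3\pi}{4},\frac{5\pi}{4})$ reads $\varphi<\frac{\pi}{4}$. Conjugating $\alpha$ does not change $r$, so we may assume $\alpha=-a\ee^{\ii\varphi}$. For $\tau>0$, substitute $-s\tau=u+\ii(\theta-\varphi)$ with $(u,\theta)\in\real^2$. The equation $s=\alpha\ee^{-s\tau}$ becomes $-s=a\ee^{u+\ii\theta}$, that is,
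\begin{equation}\label{eq:root}
u=a\tau\ee^{u}\cos\theta,\qquad \theta-\varphi=a\tau\ee^{u}\sin\theta.
\end{equation}
Thus $\theta$ is an argument of $-s$, and $\tau r(\tau)$ is the infimum of $u$ over all real solutions of~\eqref{eq:root}.

\begin{lem}[A test for the RMR]\label{lem:test}
Let $\tau>0$. If $(u,\theta)$ solves~\eqref{eq:root} with $u\leq1$ and $\theta\in[\varphi,\frac{\pi}{2}]$, then $r(\tau)=u/\tau$.
\end{lem}

Once $\theta$ is given, \eqref{eq:root} can be solved for $u$, $\tau$ and $u/\tau$. For $\theta\in[\varphi,\frac{\pi}{2}]$, these quantities are, respectively,
\begin{equation}\label{eq:URT}
\begin{gathered}
U(\theta)=(\theta-\varphi)\cot\theta,\\
T(\theta)=\frac{\theta-\varphi}{a\sin\theta}\,\ee^{-U(\theta)},\qquad
R(\theta)=a\,\ee^{U(\theta)}\cos\theta.
\end{gathered}
\end{equation}
At $\theta=\varphi=0$ we use the limits $U=1$, $T=1/(\ee a)$ and $R=\ee a$. Note that $TR=U$, and that
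\begin{equation}\label{eq:Ubound}
0\leq U(\theta)\leq\theta\cot\theta<1\qquad\text{if }\theta>0.
\end{equation}

\begin{lem}[The graph of $r$]\label{lem:graph}
For $\re{\alpha}<0$, the function $r$ has the following properties.
\begin{itemize}
\item[(a)] $r(T(\theta))=R(\theta)$ for $\theta\in[\varphi,\frac{\pi}{2}]$. On this interval $T$ increases strictly to $\bar{\tau}_\alpha$, starting from $0$ if $\varphi>0$ and from $1/(\ee a)$ if $\varphi=0$.
\item[(b)] If $\varphi=0$, the remaining delays $[0,1/(\ee a)]$ are covered by $r(u\ee^{-u}/a)=a\ee^{u}$, $u\in[0,1]$.
\item[(c)] $r$ is continuous on $[0,\bar{\tau}_\alpha]$. It is positive on $[0,\bar{\tau}_\alpha)$, zero at $\bar{\tau}_\alpha$, and negative on $(\bar{\tau}_\alpha,\infty)$.
\end{itemize}
\end{lem}

The shape of $r$ can now be read from that of $R$.

\begin{thm}[Rate versus delay for one eigenvalue]\label{thm:scalar}
For $\re{\alpha}<0$, the function $r$ is strictly unimodal on $[0,\bar{\tau}_\alpha]$, and its peak $\tau^\star_\alpha<\bar{\tau}_\alpha$ is as follows.
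\begin{itemize}
\item[(a)] If $\varphi\geq\frac{\pi}{4}$, then $\tau^\star_\alpha=0$.
\item[(b)] If $\varphi<\frac{\pi}{4}$, then
\begin{equation}\label{eq:peak}
\tau^\star_\alpha=\frac{\cos2\theta^\star}{a\cos\theta^\star}\,\ee^{-\cos2\theta^\star}>0
\end{equation}
and $r(\tau^\star_\alpha)=a\,\ee^{\cos2\theta^\star}\cos\theta^\star$, where $\theta^\star$ is the unique solution in $[0,\frac{\pi}{4})$ of
\begin{equation}\label{eq:angle}
\theta-\cos2\theta\,\tan\theta=\varphi.
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
Let $h(\theta)$ be the left side of~\eqref{eq:angle}. For $\theta\in(\varphi,\frac{\pi}{2})$,
\begin{equation}\label{eq:key}
\frac{R'}{R}=\cot\theta-\frac{\theta-\varphi}{\sin^2\theta}-\tan\theta
=\frac{\varphi-h(\theta)}{\sin^2\theta}.
\end{equation}
Since $h(\theta)=\theta-\sin2\theta+\tan\theta$, we have $h'=4\sin^2\theta+\tan^2\theta$. Hence $h$ is strictly increasing on $[0,\frac{\pi}{2})$, with $h(0)=0$ and $h(\frac{\pi}{4})=\frac{\pi}{4}$. By Lemma~\ref{lem:graph}(a), $r$ rises and falls with $R$.

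If $\varphi\geq\frac{\pi}{4}$, then $\cos2\varphi\leq0$, so $h(\varphi)\geq\varphi$ and~\eqref{eq:key} is negative throughout. This proves (a).

If $0<\varphi<\frac{\pi}{4}$, then $h(\varphi)<\varphi<h(\frac{\pi}{4})$. So $\theta^\star\in(\varphi,\frac{\pi}{4})$, and~\eqref{eq:key} is positive before $\theta^\star$ and negative after it. Equation~\eqref{eq:angle} gives $U(\theta^\star)=\cos2\theta^\star$, and the formulas in (b) follow from~\eqref{eq:URT}.

If $\varphi=0$, then $r$ increases strictly on $[0,1/(\ee a)]$ by Lemma~\ref{lem:graph}(b). It decreases strictly afterwards because~\eqref{eq:key} is negative. This is (b) with $\theta^\star=0$.
\end{proof}

\begin{rem}[The equation for the optimal angle]
Theorem~\ref{thm:scalar} corresponds to~\cite[Theorem~3.1]{MK}, where angles are shifted by $\pi$. Equation~(14) there has an extra factor $\ee^{-\cos2\theta}$ on the term $\cos2\theta\tan\theta$. This factor should be deleted, as the polar relations in the appendix of~\cite{MK} also show. The statements of~\cite[Theorems~4.1--4.3]{MK} are unaffected, because the peaks in them are defined as maximizers.
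\end{rem}

\section{Effect of Delay on the Rate of Convergence}\label{sec:main}
We return to system~\eqref{eq:sys}, with the notation of~\cite{MK}. Let
\begin{align*}
\Ione&=\{i\mid\re{\alpha_i}=\re{\alpha_1}\},\\
\Iin&=\{i\mid\arg(\alpha_i)\in(\tfrac{3\pi}{4},\tfrac{5\pi}{4})\}.
\end{align*}
Write $\bar{\tau}_i=\bar{\tau}_{\alpha_i}$, $\tau_i^\star=\tau^\star_{\alpha_i}$ and $\bar{\tau}=\min_i\bar{\tau}_i$. By Lemma~\ref{lem:graph}(c), $\rho_\tau>0$ exactly for $\tau\in[0,\bar{\tau})$, and $\rho_{\bar{\tau}}=0$. By Theorem~\ref{thm:scalar}, $\tau_i^\star>0$ exactly for $i\in\Iin$. The gain function of~\cite{MK} is $g(\alpha_i\tau)=\rho^i_\tau/\rho^i_0$.

Our first result contains~\cite[Theorem~4.1 and Lemma~4.1]{MK}.

\begin{thm}[Systems that a delay can accelerate]\label{thm:main}
Let $\vect{A}$ be Hurwitz. Then $\rho_\tau$ is strictly unimodal on $[0,\bar{\tau}]$. There is a $\tau\in(0,\bar{\tau})$ with $\rho_\tau>\rho_0$ if and only if $\Ione\subset\Iin$. If $\Ione\not\subset\Iin$, then $\rho_\tau$ decreases strictly from $\rho_0$ to $0$ on $[0,\bar{\tau}]$.
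\end{thm}
\begin{proof}
Unimodality follows from~\eqref{eq:modes}, Theorem~\ref{thm:scalar} and Lemma~\ref{lem:min}. If $j\in\Ione\setminus\Iin$, then $\rho_\tau\leq\rho^j_\tau<\rho^j_0=\rho_0$ on $(0,\bar{\tau}]$, so the peak is at $0$. If $\Ione\subset\Iin$, then every $\rho^i_\tau$ exceeds $\rho_0$ for small $\tau>0$. For $i\in\Ione$ this holds because $\tau_i^\star>0$. For $i\notin\Ione$ it holds by continuity, because $\rho^i_0>\rho_0$.
\end{proof}

Let $\tau^\star$ denote the peak of $\rho_\tau$, and put
\[
\tilde{\tau}=\max\{\tau\in[0,\bar{\tau}]\mid\rho_\tau=\rho_0\}.
\]
The next result is~\cite[Theorem~4.2]{MK}.

\begin{thm}[The interval of beneficial delays]\label{thm:range}
Let $\vect{A}$ be Hurwitz with $\Ione\subset\Iin$.
\begin{itemize}
\item[(a)] For each $i$, the equation $\rho^i_\tau=\rho_0$ has a unique solution $\eta_i$ in $(0,\bar{\tau}_i)$. We have $\tilde{\tau}=\min_i\eta_i$ and $\min_i\tau_i^\star<\tilde{\tau}<\bar{\tau}$.
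\item[(b)] $\rho_\tau>\rho_0$ on $(0,\tilde{\tau})$ and $\rho_{\tilde{\tau}}=\rho_0$. On $(\tilde{\tau},\bar{\tau}]$, the rate is less than $\rho_0$ and strictly decreasing.
\item[(c)] $\tau^\star\in[\min_i\tau_i^\star,\max_i\tau_i^\star]\cap(0,\tilde{\tau})$.
\end{itemize}
\end{thm}
\begin{proof}
Each $\rho^i_\tau$ is strictly unimodal, exceeds $\rho_0$ for small $\tau>0$ by the preceding proof, and vanishes at $\bar{\tau}_i$. It therefore takes the value $\rho_0$ exactly once in $(0,\bar{\tau}_i)$, at a point $\eta_i>\tau_i^\star$. It is larger on $(0,\eta_i)$ and smaller on $(\eta_i,\bar{\tau}_i]$.

Put $\eta=\min_i\eta_i$, so that $\min_i\tau_i^\star<\eta<\bar{\tau}$. By~\eqref{eq:modes}, $\rho_\tau-\rho_0$ is positive on $(0,\eta)$, zero at $\eta$, and negative on $(\eta,\bar{\tau}]$. Hence $\tilde{\tau}=\eta$ and $\tau^\star\in(0,\tilde{\tau})$. Unimodality gives the strict decrease in (b), and Lemma~\ref{lem:min} gives the remaining bounds in (c).
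\end{proof}

For a real spectrum, $\tau_i^\star=1/(\ee|\alpha_i|)$ and $\bar{\tau}=\pi/(2|\alpha_n|)$. The next two results are~\cite[Lemma~4.2 and Theorem~4.3]{MK}, where $\eta_1$ is written $\tilde{\tau}_1$.

\begin{lem}[Reduction to the extreme real eigenvalues]\label{lem:real}
If all $\alpha_i$ are real and negative, then $\rho_\tau=\min\{\rho^1_\tau,\rho^n_\tau\}$ on $[0,\bar{\tau}]$. On this interval, $\rho_\tau=\rho^1_\tau$ if $\tau\leq\tau_n^\star$, and $\rho_\tau=\rho^n_\tau$ if $\tau\geq\tau_1^\star$.
\end{lem}
\begin{proof}
The case $\tau=0$ is clear. Equation~\eqref{eq:root} involves $a$ and $\tau$ only through $a\tau$, so $\tau\rho^i_\tau=F(|\alpha_i|\tau)$ for a single function $F$ on $[0,\frac{\pi}{2}]$. This function equals $u$ along the arc of Lemma~\ref{lem:graph}(b), and equals the decreasing function $\theta\cot\theta$ along the arc of Lemma~\ref{lem:graph}(a). So $F$ is strictly unimodal with peak $1/\ee$. All the claims now follow from $|\alpha_1|\tau\leq\dots\leq|\alpha_n|\tau$.
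\end{proof}

\begin{thm}[The optimum for a real spectrum]\label{thm:real}
Let all $\alpha_i$ be real and negative, and put
\[
\kappa=\frac{\arccos(\alpha_1/\alpha_n)}{\sqrt{(\alpha_n/\alpha_1)^2-1}},
\]
with $\kappa=1$ if $\alpha_1=\alpha_n$.
\begin{itemize}
\item[(a)] $\tilde{\tau}=\min\{\eta_1,\eta_n\}$ and $\tau_n^\star<\tilde{\tau}<\bar{\tau}$.
\item[(b)] $\tau^\star=\kappa\ee^{-\kappa}/|\alpha_1|$ and $\rho_{\tau^\star}=\ee^{\kappa}|\alpha_1|$. In addition, $\tau_n^\star\leq\tau^\star\leq\tau_1^\star$ and $\tau^\star<\bar{\tau}$.
\end{itemize}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:real}, replacing $\vect{A}$ with $\operatorname{diag}(\alpha_1,\alpha_n)$ changes neither $\bar{\tau}$ nor the rate on $[0,\bar{\tau}]$. So (a) follows from Theorem~\ref{thm:range}(a).

For (b), let $\theta=\arccos(\alpha_1/\alpha_n)\in[0,\frac{\pi}{2})$. Then $\kappa=U(\theta)\in(0,1]$, with $\varphi=0$ in~\eqref{eq:URT}. Put $c=\ee^{\kappa}|\alpha_1|$ and $\tau_0=\kappa/c$. Lemma~\ref{lem:graph}(b) for $\alpha_1$, with $u=\kappa$, gives $\rho^1_{\tau_0}=c$ and $\tau_0\leq\tau_1^\star$. For $\alpha_n$, \eqref{eq:URT} gives $R(\theta)=c$ and $T(\theta)=\tau_0$, so $\rho^n_{\tau_0}=c$ and $\tau_n^\star\leq\tau_0<\bar{\tau}$ by Lemma~\ref{lem:graph}(a). Thus $\rho_{\tau_0}=c$. We have $\rho_\tau\leq\rho^1_\tau<c$ for $\tau<\tau_0$, and $\rho_\tau\leq\rho^n_\tau<c$ for $\tau>\tau_0$. Hence $\tau^\star=\tau_0$.
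\end{proof}

We finish with the conjecture of~\cite[Remark~4.2]{MK}.

\begin{thm}[The largest possible acceleration]\label{thm:e}
For every Hurwitz $\vect{A}$ and every $\tau\geq0$, we have $\rho_\tau\leq\ee\rho_0$. Equality holds if and only if $\alpha_i\tau=-1/\ee$ for all $i$.
\end{thm}
\begin{proof}
For $\tau\geq\bar{\tau}$ we have $\rho_\tau\leq0$, so let $\tau<\bar{\tau}$. On both arcs of Lemma~\ref{lem:graph}, $r=a\ee^{u}\cos\theta$ with $u=\tau r\leq1$ and $\theta\in[\varphi,\frac{\pi}{2}]$. By~\eqref{eq:Ubound}, $u=1$ only if $\alpha\tau=-1/\ee$. Since $a\cos\theta\leq a\cos\varphi=r(0)$, we obtain
\[
\rho_\tau\leq\rho^1_\tau\leq\ee^{\tau\rho^1_\tau}\rho_0\leq\ee\rho_0.
\]
Equality forces $\tau\rho_\tau=1$. Then $\tau\rho^i_\tau\geq1$, and so $\alpha_i\tau=-1/\ee$, for every $i$. The converse is Lemma~\ref{lem:graph}(b) with $u=1$.
\end{proof}

\section{Demonstrative Example}\label{sec:example}
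Consider the consensus dynamics $\dot{\vect{x}}(t)=-\vect{L}\vect{x}(t-\tau)$, where $\vect{L}$ is the Laplacian of a strongly connected, weight-balanced digraph~\cite{OFM}. The component of $\vect{x}$ orthogonal to the all-ones vector obeys~\eqref{eq:sys}, and the $-\alpha_i$ are the nonzero eigenvalues of $\vect{L}$.

For a directed ring of $N\geq3$ agents with unit weights, these eigenvalues are $1-\ee^{2\pi\ii k/N}$, $k=1,\dots,N-1$. The pair with the smallest real part has $a=2\sin\frac{\pi}{N}$ and $\varphi=\frac{\pi}{2}-\frac{\pi}{N}$. By Theorem~\ref{thm:main}, a delay can help only for $N=3$, and for $N\geq4$ the rate decreases strictly on $[0,\bar{\tau}]$. For $N=3$ this pair is the whole spectrum of $-\vect{A}$, and~\eqref{eq:angle} gives $\theta^\star\approx0.686$. The rate rises from $1.5$ to about $1.634$ at $\tau^\star\approx0.121$, and it vanishes at $\bar{\tau}\approx0.605$.

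For the undirected ring of four agents with unit weights, the eigenvalues of $\vect{A}$ are $-2,-2,-4$. Theorem~\ref{thm:real} gives $\kappa=\pi/(3\sqrt{3})$, so $\rho_{\tau^\star}\approx1.83\,\rho_0$ at $\tau^\star\approx0.165$.

\section{Conclusion and Future Work}
Parametrizing each scalar factor of the CE by the argument of its RMR reduces the theorems of Moradian and Kia to the sign of~\eqref{eq:key}. For Hurwitz $\vect{A}$, it also shows that the best delay is unique and improves the rate by a factor of at most $\ee$. The argument relies on the factorization of the CE and on the absence of an undelayed term. A natural next question is whether it extends to the mixed feedback of~\cite{MK2} over directed graphs.

\appendix
It remains to prove the two lemmas of Section~\ref{sec:prelim}. The first is the special case of the dominance theorem of~\cite{SM} that we need, and we prove it directly.

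\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $(v,\psi)$ be any real solution of~\eqref{eq:root}. We must show that $v\geq u$.

If $|\psi|\leq\theta$, the first equation gives
\[
v\ee^{-v}=a\tau\cos\psi\geq a\tau\cos\theta=u\ee^{-u}.
\]
Since $x\ee^{-x}$ is strictly increasing on $(-\infty,1]$ and $u\leq1$, this excludes $v<u$.

If $|\psi|>\theta>0$, then $\frac{\sin\psi}{\psi}\leq\frac{\sin\theta}{\theta}$. Indeed, $\frac{\sin x}{x}$ is even, decreases to $\frac{2}{\pi}$ on $(0,\frac{\pi}{2}]$, and is at most $\frac{2}{\pi}$ afterwards. The second equation gives
\[
a\tau\ee^{v}\frac{\sin\theta}{\theta}\geq
a\tau\ee^{v}\frac{\sin\psi}{\psi}
=1-\frac{\varphi}{\psi}\geq1-\frac{\varphi}{\theta}.
\]
The right side equals $a\tau\ee^{u}\frac{\sin\theta}{\theta}$, so $v\geq u$.

If $|\psi|>\theta=0$, then $\varphi=0$, and $a\tau\ee^{v}\geq a\tau\ee^{v}\frac{\sin\psi}{\psi}=1\geq u=a\tau\ee^{u}$. Again $v\geq u$.
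\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
The pair $(U(\theta),\theta)$ solves~\eqref{eq:root} at $\tau=T(\theta)$, and $U(\theta)\leq1$. If $\varphi=0$, the pair $(u,0)$ solves it at $\tau=u\ee^{-u}/a$. Lemma~\ref{lem:test} therefore gives the formulas in (a) and (b) at positive delays. At zero delay they both read $r(0)=a\cos\varphi$, which is true. The endpoint values of $T$ are immediate from~\eqref{eq:URT}, and for $\theta\in(\varphi,\frac{\pi}{2})$,
\begin{align*}
\frac{T'}{T}&=\frac{1}{\theta-\varphi}-2\cot\theta+\frac{\theta-\varphi}{\sin^2\theta}\\
&=\frac{(1-U)^2+(\theta-\varphi)^2}{\theta-\varphi}>0.
\end{align*}
Also, $u\ee^{-u}/a$ increases strictly from $0$ to $1/(\ee a)$ on $[0,1]$. This proves (a) and (b).

On each arc the delay is a continuous, strictly increasing function of the parameter, so the rate is a continuous function of the delay. For $\varphi=0$ the two arcs meet at $(1/(\ee a),\ee a)$. Hence $r$ is continuous on $[0,\bar{\tau}_\alpha]$, and its sign there is evident from the formulas. Finally, for $\theta\in(\frac{\pi}{2},\pi)$ the formulas~\eqref{eq:URT} still give solutions of~\eqref{eq:root}, now with $U(\theta)<0$. As $T$ is continuous on $[\frac{\pi}{2},\pi)$ and tends to infinity at $\pi$, every $\tau>\bar{\tau}_\alpha$ has such a solution. Thus $r(\tau)<0$ for these delays, which proves (c).
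\end{proof}

\end{document}
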